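# A lower bound for U-statistics indexed by a bandwidth, with applications to testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bickel and Ritov bounded the supremum, over a continuum of bandwidths, of the degenerate U-statistics used in kernel tests of uniformity. They assumed that the kernel is a Lipschitz function of the bandwidth. We find how far this assumption can be weakened when the smoothing window is an even, compactly supported, square integrable density. For classes of windows defined by the mass and height of the spectrum on blocks of frequencies, we give a necessary and sufficient condition for the bound to hold throughout the class. Any polynomial decay of the Fourier transform is enough, even with an iterated logarithm in the normalization and arbitrarily small bandwidths. No decay slower than all powers is enough: there is a continuous window with that decay whose limit process has continuous paths, while the supremum over any interval of bandwidths exceeds a prescribed sequence $o(n)$. We also characterize the individual windows whose limit process is continuous.

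## 1 Introduction and statement of the main result

Let $X_1,\dots,X_n$ be a sample from $U(0,1)$. Call $f$ a *window* if it is an even, square integrable probability density that vanishes outside $[-1,1]$. For $\omega\ge1$, the density estimator with bandwidth $1/\omega$ and reflection at the endpoints is $n^{-1}\sum_iK_\omega(\cdot,X_i)$, where
$$K_\omega(x,y)=\omega\{f(\omega(x-y))+f(\omega(x+y))+f(\omega(2-x-y))\}.$$
Its squared $L_2$ distance from 1 is a statistic of the type introduced by Bickel and Rosenblatt (1973). Apart from scale and diagonal terms it equals $T_\omega=U_n(h_\omega)$, where
$$U_n(h)=\frac1n\sum_{j<i}h(X_i,X_j),\qquad h_\omega(x,y)=\int_0^1K_\omega(z,x)K_\omega(z,y)\,dz-1.$$

Bickel and Ritov (1995, Theorem 3.1) deduce from an exponential inequality that, for $\omega_0>1$ and $0<\eta<1$,
$$\sup_{\omega_0<\omega<n^{1-\eta}}\frac{T_\omega}{\sqrt{\omega\log\omega}}=O_P(1).\tag{1.1}$$
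They impose three conditions. Two concern one $\omega$ at a time and hold for every window. The third, (K3), requires in particular that $\omega\mapsto h_\omega/\omega$ be Lipschitz in the supremum norm. We show that some such condition is indispensable, and we find how weak it can be.

For an even function $v$ write $\hat v(u)=\int v(x)\cos(\pi ux)\,dx$. Put $k=f*f$, $g=\hat k=\hat f^{\,2}$ and $\phi_m(x)=\sqrt2\cos\pi mx$. Then (see (2.2))
$$h_\omega(x,y)=\sum_{m\ge1}g(m/\omega)\phi_m(x)\phi_m(y),\qquad \sum_{m\ge1}g(m/\omega)=\omega k(0)-\tfrac12.\tag{1.2}$$
Truncating this series shows that the finite dimensional distributions of $T$ converge to those of
$$Y_\omega=\frac12\sum_{m\ge1}g(m/\omega)(G_m^2-1),$$
where the $G_m$ are independent standard normal. The series for $Y_\omega$ has a value in $(-\infty,\infty]$ for every $\omega$. One might expect (1.1) to hold whenever $Y$ is well behaved. This turns out to be false.

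Let $N_j=2^{4^j}$ and $B_j=[N_j,N_{j+1})$ for $j\ge1$, and let $B_0=[0,N_1)$. A *profile* is a pair of sequences with $1/N_j\le\kappa_j\le a_j\le1$ for $j\ge1$ and $\sum a_j<\infty$. Let $\mathcal F(a,\kappa)$ be the class of windows for which
$$\int_{B_j}g=O(a_j),\qquad \sup_{B_j}g=O(\kappa_j).$$
For fixed $\omega$, these two numbers control the supremum norm and the operator norm of the part of $h_\omega$ that comes from $B_j$.

Every window belongs to such a class. Indeed, fix a smooth even $\chi$ that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. Since $k=\chi k$, we have $g=\frac12g*\hat\chi$. Summing the resulting bound over unit intervals gives
$$\sum_j\sup_{B_j}g\le C\int g,\qquad \sum_j4^j\sup_{B_j}g\le C\int g(u)\log(2+|u|)\,du.\tag{1.3}$$

Define
$$r_j=\frac{4^j}{\log(ea_j/\kappa_j)},\qquad R_n=1+\sum_{j:\,4^j\le n}4^j\kappa_j+n\sum_{j:\,r_j\ge n}a_j,\qquad \bar R_n=\max_{m\le n}R_m,$$
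and, with $L(\omega)=\log\log(\omega+16)$,
$$S_n=\sup_{\omega\ge1}\frac{|T_\omega|}{\sqrt{\omega L(\omega)}}.$$
The statement $S_n=O_P(1)$ is stronger than (1.1) in both range and normalization. Throughout, $I$ denotes a compact subinterval of $[1,\infty)$ of positive length.

**Theorem 1.1** *Let $(a,\kappa)$ be a profile.*

i. *For every $f\in\mathcal F(a,\kappa)$, $S_n=O_P(\bar R_n)$.*

ii. *There are a bounded $f\in\mathcal F(a,\kappa)$ and $c>0$ such that, for every $I$,*
$$\mathrm P\Big(\sup_{\omega\in I}T_\omega\ge cR_n\Big)\to1$$
*along every sequence of sample sizes on which $R_n\to\infty$. This window satisfies, for all $j,x,y$,*
$$|f(x)-f(y)|\le C\Big(N_{j+1}|x-y|+\sum_{l>j}\sqrt{a_l}\Big).\tag{1.4}$$

*Consequently, (1.1) holds for all $f\in\mathcal F(a,\kappa)$ if and only if*
$$\sum_j4^j\kappa_j<\infty\qquad\text{and}\qquad\sup_n\ n\sum_{j:\,r_j\ge n}a_j<\infty,\tag{1.5}$$
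*and in that case $S_n=O_P(1)$.*

Only the first condition in (1.5) is visible in the limit, and it is necessary for each individual window. Let
$$J(f)=\int_1^\infty\sup_{t\ge u}g(t)\,\frac{du}u.$$
For $u\in B_j$ the supremum lies between $\sup_{B_{j+1}}g$ and $\sum_{l\ge j}\sup_{B_l}g$. Hence $J(f)<\infty$ if and only if $\sum_j4^j\sup_{B_j}g<\infty$.

**Theorem 1.2** *Let $f$ be any window. If $J(f)<\infty$, then almost surely $Y$ is finite and continuous on $[1,\infty)$. If $J(f)=\infty$, then almost surely $Y_\omega=\infty$ for a dense set of $\omega$, and $\sup_IT_\omega\to\infty$ in probability for every $I$.*

For every profile $\bar R_n=o(n)$, so $\sup_I|T_\omega|=o_P(n)$ for every window. The next corollary shows that continuity of the limit implies no better rate.

**Corollary 1.1**

i. *If a window satisfies $|\hat f(u)|=O(u^{-\alpha})$ for some $\alpha>0$, then $S_n=O_P(1)$.*

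ii. *Let $\tau:[0,\infty)\to(0,1]$ satisfy $u^\alpha\tau(u)\to\infty$ for every $\alpha>0$, and let $\varepsilon_n\to0$. There is a continuous window with $|\hat f(u)|=O(\tau(u))$ such that $Y$ has continuous paths and, for every $I$,*
$$\mathrm P\Big(\sup_{\omega\in I}T_\omega\ge\varepsilon_nn\Big)\to1.$$

**Proof** For (i), assume $\alpha\le1/2$ and take $\kappa_j=N_j^{-2\alpha}$ and $a_j=\min(1,\int_{B_j}g+N_j^{-\alpha})$. Then $r_j\le1/(\alpha\log2)$, and (1.5) holds.

For (ii), assume $\varepsilon_n\ge1/n$. Put $\tau_j=\inf_{B_j}\tau^2$, so that $\rho_j=4^j/\log(e16^j/\tau_j)\to\infty$. Choose large indices $j(1)<j(2)<\cdots$ such that $\varepsilon_n\le8^{-l-1}$ for all $n>\rho_{j(l)}$. For $j=j(l)$ let $a_j=4^{-l}$ and $\kappa_j=16^{-j}\tau_j$. For all other $j$ let $a_j=\kappa_j=1/N_j$.

This is a profile with $\kappa_j=O(\tau_j)$, $\sum\sqrt{a_j}<\infty$ and $\sum4^j\kappa_j<\infty$. So the window of Theorem 1.1(ii) is continuous, has the required decay, and has a continuous limit process. Given a large $n$, let $l$ be the first index with $\rho_{j(l)}\ge n$. Then $r_{j(l)}\ge n$ and $\varepsilon_n\le8^{-l}$, so $R_n\ge4^{-l}n\ge2^l\varepsilon_nn$. Finally, $l\to\infty$ with $n$. □

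Part (i) needs neither continuity nor boundedness of $f$. In terms of moduli of continuity the boundary is as follows.

**Corollary 1.2**

i. *If a window satisfies $\int_0^1\|f(\cdot+t)-f\|_2^2\,dt/t<\infty$, then $S_n=O_P(1)$.*

ii. *Consider the windows with $\sup_x|f(x+t)-f(x)|=O((\log1/t)^{-\alpha})$ as $t\downarrow0$. All of them satisfy $S_n=O_P(d_n)$, where $d_n$ is $1$, $\log n$ or $n^{1-2\alpha}$ according as $\alpha>1/2$, $\alpha=1/2$ or $0<\alpha<1/2$. If $\alpha\le1/2$, one of them satisfies $\mathrm P(\sup_IT_\omega\ge cd_n)\to1$ for some $c>0$ and every $I$.*

**Proof** We have
$$\|f(\cdot+t)-f\|_2^2=2\int_0^\infty g(u)(1-\cos\pi ut)\,du.\tag{1.6}$$
So the hypothesis of (i) gives $\int_0^\infty g(u)\log(2+u)\,du<\infty$. By (1.3), $f$ has a profile with $\kappa_j=a_j$ and $\sum4^ja_j<\infty$, and (1.5) follows. This also covers $\alpha>1/2$.

For $\alpha\le1/2$ take $a_j=\kappa_j=4^{-2\alpha j}$. Then $R_n$ and $\bar R_n$ are of order $d_n$. Every window with the stated modulus is in $\mathcal F(a,\kappa)$: average (1.6) over $0<t<1/N_j$, and use $2|\hat f(u)|\le\|f(\cdot+1/u)-f\|_1$. The window of Theorem 1.1(ii) has the stated modulus, by (1.4) with $1/N_{j+3}<|x-y|\le1/N_{j+2}$. □

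For a single kernel, the inequality of Bickel and Ritov has since been improved by Giné, Latała and Zinn (2000) and by Houdré and Reynaud-Bouret (2003). The iterated logarithm is familiar in adaptive testing. See Spokoiny (1996), Ingster (2000) and Fromont and Laurent (2006) for discrete families, and Li and Yuan (2024) for Gaussian kernels.

The general bounds over a continuum of bandwidths that we know assume small entropy. This is usually obtained from a Vapnik–Červonenkis property or from Lipschitz continuity (Nolan and Pollard, 1987; Einmahl and Mason, 2005; Goldenshluger and Lepski, 2011; Sriperumbudur, 2016). On a fixed interval $I$, Corollary 1.2(i) also follows from Nolan and Pollard's entropy bound. These papers give sufficient conditions, whereas our main concern is necessity and the second condition in (1.5).

A continuous limit is known not to imply tightness for general empirical processes, although it does for the empirical characteristic function (Marcus, 1981). Corollary 1.1 shows that the implication fails, as badly as possible, for the dilations of a single continuous window. The alignment of a sample at a high frequency, on which our example rests, also limits the uniform consistency of the empirical characteristic function (Csörgő and Totik, 1983). Note that (1.5) is a criterion for a class. We do not claim that its second half is necessary for each member.

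Section 2 proves Theorem 1.1. Section 3 proves Theorem 1.2 and draws the consequences for critical values.

## 2 Proof of Theorem 1.1

Constants $C,c$ may change from line to line. They may depend on the window and the profile, but not on $n$, $j$, $\omega$, $p$ or $\ell$.

For $p\ge2$ and $1\le\ell\le p$ put $D_1=e^\ell\sqrt p$ and $D_2=p/\ell$. Theorem 4.1 of Pinelis (1994), with his $c$ equal to $p/\ell$, shows that a sum of at most $n$ iid centered variables satisfies
$$\Big\|\sum\xi_i\Big\|_p\le C\big(D_1\sqrt n\,\|\xi_1\|_2+D_2\|\max_i|\xi_i|\,\|_p\big),\tag{2.1}$$
with $C$ absolute. Iterating this gives an inequality of Giné–Latała–Zinn type with a free parameter $\ell$, which will produce the logarithm in $r_j$. Write $\|h\|_*^2=\sup_x\int h^2(x,y)\,dy$, and let $\|h\|_{\rm op}$ be the operator norm on $L_2[0,1]$.

**Lemma 2.1** *If $h$ is continuous and symmetric and $\int_0^1h(\cdot,y)\,dy=0$, then*
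$$\|U_n(h)\|_p\le C\big\{D_1\|h\|_*+D_1^2\|h\|_{\rm op}+D_1D_2n^{-1/2+1/p}\|h\|_*+D_2^2n^{-1+2/p}\|h\|_p\big\}.$$

**Proof** The sum $\sum_{i\ne j}h(X_i,X_j)$ is four times the average, over all $\mathcal A\subset\{1,\dots,n\}$, of $\sum_{i\in\mathcal A}F(X_i)$, where $F=\sum_{j\notin\mathcal A}h(\cdot,X_j)$. Fix $\mathcal A$. Let $|\cdot|_2$ be the norm of $L_2[0,1]$, let $\Gamma=\|\,|F|_2\|_p$, and let $X$ be a further independent uniform variable. Apply (2.1) given $F$, and then given $X$:
$$\Big\|\sum_{i\in\mathcal A}F(X_i)\Big\|_p\le C\big(D_1\sqrt n\,\Gamma+D_2n^{1/p}\|F(X)\|_p\big),$$
$$\|F(X)\|_p\le C\big(D_1\sqrt n\|h\|_*+D_2n^{1/p}\|h\|_p\big).$$

We bound $\Gamma$ in terms of itself, a device also used by Krahmer, Mendelson and Rauhut (2014). The diagonal terms of $|F|_2^2$ contribute at most $n\|h\|_*^2$. The remaining terms are four times an average of inner products $\langle F_1,F_2\rangle$, where $F=F_1+F_2$ splits the sum into two independent parts.

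Given $F_2$, such a product is a sum of iid centered terms. Each has standard deviation at most $\|h\|_{\rm op}|F_2|_2$ and modulus at most $\|h\|_*|F_2|_2$. Also $\|\,|F_2|_2\|_p\le\Gamma$ by Jensen's inequality. With $w=D_1\sqrt n\|h\|_{\rm op}+D_2\|h\|_*$, (2.1) therefore gives
$$\Gamma^2\le\|\,|F|_2^2\|_p\le n\|h\|_*^2+Cw\Gamma.$$
Hence $\Gamma\le\sqrt n\|h\|_*+Cw$. Substitute and divide by $n$. □

We now split $h_\omega$ according to frequency. For even, compactly supported $v\in L_2$ define
$$\begin{aligned}v^{[\omega]}(x,y)&=\omega\sum_{l\in\mathbb Z}\{v(\omega(x-y+2l))+v(\omega(x+y+2l))\}\\&=\hat v(0)+\sum_{m\ge1}\hat v(m/\omega)\phi_m(x)\phi_m(y).\end{aligned}\tag{2.2}$$
The second line is the Fourier expansion of the first. It holds in $L_2$, and pointwise if $v$ is smooth, or continuous with $\hat v\ge0$. Thus $K_\omega=f^{[\omega]}$ and $h_\omega=k^{[\omega]}-1$, which gives (1.2).

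Let $f\in\mathcal F(a,\kappa)$ and set $a_0=\kappa_0=1$. For $j\ge0$ put
$$k_j(x)=\chi(x)\int_{B_j}g(u)\cos(\pi ux)\,du,\qquad v_j(x)=\frac{(xk_j(x))'}{N_{j+1}},\qquad\psi_j(t)=\int_{|u|\in B_j}\frac{g(u)\,du}{1+(t-u)^2}.$$
By Fourier inversion $\sum_jk_j=k$ uniformly. Hence $T_\omega=\sum_jT_{j,\omega}$, where $T_{j,\omega}=U_n(k_j^{[\omega]}-\hat k_j(0))$. We have
$$\hat k_j(t)=\frac12\int_{|u|\in B_j}g(u)\hat\chi(t-u)\,du,\qquad\hat v_j(t)=-\frac{t\,\hat k_j'(t)}{N_{j+1}}.$$
Now $\hat\chi$ is a Schwartz function, and $|t|/N_{j+1}\le1+|t-u|$ for $|u|\in B_j$. So for both $v=k_j$ and $v=v_j$,
$$|v|\le Ca_j,\qquad|\hat v|\le C\psi_j,\qquad\psi_j\le C\kappa_j,\qquad\sum_{m\ge1}\psi_j(m/\omega)\le C\omega a_j.\tag{2.3}$$

**Lemma 2.2** *Let $W\ge1$, $\nu=n/\sqrt W$ and $M_j=W^{-1/2}\sup_{W\le\omega\le2W}|T_{j,\omega}|$. If $p\ge\max(4,4^j)$ and $1\le\ell\le p$, then*
$$\|M_j\|_p\le C\big\{e^\ell\sqrt{pa_j\kappa_j}+e^{2\ell}p\kappa_jW^{-1/4}+(p/\ell)^2\nu^{-1+2/p}a_j\big\}.\tag{2.4}$$
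*Moreover, let $\Pi_W$ be the number of pairs of observations at distance at most $3/W$, and let $\Delta_W=1+W\Pi_W/n^2$. Then*
$$M_j\le Ca_j\nu\Delta_W.\tag{2.5}$$

**Proof** Let $v$ be $k_j$ or $v_j$, and let $h=v^{[\omega]}-\hat v(0)$ with $W\le\omega\le2W$. Since $|x\pm y+2l|\ge|x-y|$ on the unit square,
$$|h(x,y)|\le Ca_j\big(1+W\,1\{|x-y|\le3/W\}\big).$$
This gives (2.5), and also $\|h\|_p\le Ca_jW^{1-1/p}$. By (2.2) and (2.3), $\|h\|_{\rm op}\le C\kappa_j$ and $\|h\|_*^2\le CWa_j\kappa_j$.

Lemma 2.1 now bounds $W^{-1/2}\|U_n(h)\|_p$ by the right side of (2.4). Here the third term of that lemma is absorbed because, for $p\ge4$, it is at most a constant times the geometric mean of the last two terms of (2.4).

Divide $[W,2W]$ into $N_{j+1}$ equal intervals. On each, bound $|T_{j,\omega}|$ by its value at the left end plus the integral of the modulus of
$$\partial_\omega T_{j,\omega}=\omega^{-1}N_{j+1}U_n(v_j^{[\omega]}).$$
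By Minkowski's inequality, the supremum over one interval obeys the same moment bound. Taking the maximum over the intervals costs a factor $N_{j+1}^{1/p}\le16$. □

**Proof of Theorem 1.1(i)** Fix $A\ge1$; constants may now depend on $A$. With probability at least $1-2/A$, no two observations are within $2/(An^2)$ of each other. In that event $|T_\omega|=(n-1)/2\le\sqrt\omega$ for all $\omega\ge An^2$. So it suffices to treat the intervals $[W,2W]$ with $W=2^i\le An^2$.

Let $i^*$ be the largest such $i$, and put
$$q=q_i=4+2\log(1+\min(i,i^*-i)).$$
Since $\nu^2\ge2^{i^*-i}/A$, we have
$$q\le CL(W),\qquad q\le CW^{1/4},\qquad q^2\nu^{-1+2/q}\le C.$$
For each $W$ we divide the blocks into three groups.

*Blocks with $4^j<q$.* By (2.4) with $p=q$ and $\ell=1$, $\|M_j\|_q\le C\sqrt q\,a_j$.

*Blocks with $4^j\ge q$ and $r_j\le\nu$.* Take $p=4^j$. If $p\ge\log\nu$ then $\nu^{2/p}\le e^2$, and otherwise $p^2\nu^{-1+2/p}\le C$. Hence (2.4) gives
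$$\|M_j\|_q\le\|M_j\|_p\le C\Big\{a_j+e^{2\ell}p\kappa_j+\frac{a_jp^2}{\ell^2\nu}\Big\}.$$
Put $\Lambda=\log(ea_j/\kappa_j)$ and $x=\nu/r_j\ge1$. Then $p=r_j\Lambda$, $\kappa_j=a_je^{1-\Lambda}$ and $\Lambda\le2p$.

If $\Lambda\le x^{1/4}$, choose $\ell=1$. In this case $p\le\nu\le n$, and the last term is at most $a_jr_jx^{-1/2}$. If $\Lambda>x^{1/4}$, choose $\ell=\max(1,\Lambda/4)$. The last two terms are then at most $Ca_jr_j(\Lambda e^{-\Lambda/2}+1/x)\le Ca_jr_jx^{-1/2}$. In both cases
$$\|M_j\|_q\le C\big\{a_j+4^j\kappa_j1\{4^j\le n\}+a_jr_j^{3/2}\nu^{-1/2}\big\}.$$
For $1\le2^l\le\nu$, the $a_j$ with $2^l\le r_j<2^{l+1}$ sum to at most $2^{-l}\bar R_n$. If $r_j<1$, the last term is at most $a_j$. So the bounds for this group sum to at most $C\bar R_n$.

Let $\Sigma_i$ be the sum of the $M_j$ over the first two groups. We have shown that $\|\Sigma_i\|_{q_i}\le C\sqrt{L(2^i)}\,\bar R_n$. By Markov's inequality, for $t\ge1$,
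$$\mathrm P\big(\Sigma_i>etC\sqrt{L(2^i)}\,\bar R_n\text{ for some }i\le i^*\big)\le t^{-1}\sum_{i\le i^*}e^{-q_i}\le4/t.$$

*The remaining blocks.* These have $r_j>\nu$. By (2.5) their total contribution is at most
$$C\Delta_W\,\nu\sum_{r_j>\nu}a_j\le C\Delta_W\bar R_n.$$
Counting pairs, and pairs of pairs with a common observation, gives $\mathrm E\Delta_W\le4$ and $\operatorname{Var}\Delta_W\le3W/n^2+36/n$. These variances have a bounded sum over $W=2^i\le An^2$. Hence $\max_W\Delta_W=O_P(1)$, and (i) follows. □

We turn to the lower bound. Put $Z_m=n^{-1/2}\sum_i\phi_m(X_i)$. By (1.2),
$$T_\omega\ge\frac12\sum_{m\ge1}g(m/\omega)Z_m^2-\omega k(0).\tag{2.6}$$
Suppose that $g$ has peaks at $u,2u,\dots,su$. If $\omega$ is close to $m/u$, the sum in (2.6) contains a multiple of
$$V_s^2(m)=\sum_{b=1}^sZ_{bm}^2.$$
The variables $V_s(m)$, $m\ge1$, have a common law, and there are of order $u$ values of $m$ to choose from. So the choice of $\omega$ can realize events whose probability is a small negative power of $u$.

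One such event is that a fixed fraction of the dilated sample falls in an interval of length of order $1/s$. It costs about $n\log(es)$ on the logarithmic scale, and it makes all $s$ terms of order $n$ at once. In the Gaussian limit the same gain would cost about $ns$. This difference is the source of the second condition in (1.5).

The first step is to show that the $V_s(m)$ are nearly independent, uniformly in $n$. The covariance formula we use is classical in the theory of dilated functions.

**Lemma 2.3** *Let $A,u\ge1$, $1\le s\le u^{1/20}$ and $y\ge2$, and suppose that $\mathrm P(V_s(1)\ge y)\ge u^{-1/20}$. With probability at least $1-CAu^{-1/12}$, every subinterval of $[u,Au]$ of length $3u^{2/3}$ contains an integer $m$ with $V_s(m)\ge y/2$. The constant $C$ is absolute.*

**Proof** Attach independent random signs to the numbers $\pi X_i$. This gives a uniform point $\Theta$ of the torus $(\mathbb R/2\pi\mathbb Z)^n$, and $V_s(m)=V(m\Theta)$, where
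$$V(\theta)^2=\frac2n\sum_{b=1}^s\Big(\sum_{i=1}^n\cos b\theta_i\Big)^2.$$
The function $V$ has Euclidean Lipschitz constant at most $\sqrt{2s^3}$, whatever the value of $n$. So does $F=\min\{1,(V-y+1)^+\}$. Its Fourier coefficients $F_z$, $z\in\mathbb Z^n$, therefore satisfy $\sum_z|z|^2|F_z|^2\le2s^3$. Its mean $\mu$ is at least $u^{-1/20}$.

If $d=\gcd(m,m')$, the Cauchy–Schwarz inequality gives
$$|\operatorname{Cov}(F(m\Theta),F(m'\Theta))|=\Big|\sum_{z\ne0}F_{zm'/d}\overline{F_{zm/d}}\Big|\le\frac{2s^3d^2}{mm'}.$$
Divide the integers $m\ge u$ into consecutive runs of length $H=\lfloor u^{2/3}\rfloor$. Distinct members of a run have $d\le H$. By Chebyshev's inequality, the probability that $F(m\Theta)=0$ throughout a given run is at most
$$\frac1{H\mu}+\frac{2s^3H^2}{u^2\mu^2}\le Cu^{-5/12}.$$
At most $CAu^{1/3}$ runs meet $[u,Au]$, and each interval in the statement contains a whole run. Finally, $F>0$ implies $V\ge y/2$. □

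The second step uses successive groups of digits of $\omega$ to serve different blocks. Call $(u_j,\sigma_j,\gamma_j)_{j\in\mathcal J}$ a *comb* for $f$ if:

- $u_j\ge N_j$, and $u_{j'}\ge u_j^4$ whenever $j<j'$ are in $\mathcal J$;
- $\sigma_j$ is an integer with $1\le\sigma_j\le N_j^{1/20}$;
- $g(t)\ge\gamma_j\ge0$ whenever $|t-bu_j|\le u_j^{-1/10}$ for some $b\in\{1,\dots,\sigma_j\}$.

**Lemma 2.4** *Fix a comb and $I\subset[1,A]$. There is $j_0$ with the following property. Let $\mathcal J'\subset\mathcal J\cap[j_0,\infty)$, let $w_j\ge0$, and let $(z_m)$ be a real sequence. Suppose that, for each $j\in\mathcal J'$, every subinterval of $[u_j,Au_j]$ of length $3u_j^{2/3}$ contains an integer $m$ with $\sum_{b\le\sigma_j}z_{bm}^2\ge w_j$. Then some $\omega\in I$ satisfies*
$$\sum_{m\ge1}g(m/\omega)z_m^2\ge\sum_{j\in\mathcal J'}\gamma_jw_j.$$

**Proof** Start with $I$ and go through $\mathcal J'$ in increasing order. On reaching $j$, suppose that the current interval has length at least $9u_j^{-1/3}$. Choose an integer $m_j$ as in the hypothesis, with $m_j/u_j$ in the middle third of that interval. Pass to the subinterval $|\omega-m_j/u_j|\le u_j^{-6/5}$.

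If $j'$ is the next index, the new length is at least $2u_{j'}^{-3/10}\ge9u_{j'}^{-1/3}$, provided $j_0$ is large. So the construction continues. Let $\omega$ belong to all of these closed intervals. For $b\le\sigma_j$,
$$|bm_j/\omega-bu_j|\le\sigma_ju_j^{-1/5}\le u_j^{-1/10},$$
and hence $g(bm_j/\omega)\ge\gamma_j$. The integers $bm_j$ lie in $[u_j,Au_j^{21/20}]$, so they are distinct for distinct pairs $(b,j)$. □

**Lemma 2.5** *There is an absolute $c>0$ with the following property. Given a comb, $I\subset[1,A]$ and $\delta>0$, there is $j_0$ such that, for each $n\ge10^6$, with probability at least $1-\delta$,*
$$\sup_{\omega\in I}T_\omega\ge c\sum_{j\in\mathcal J,\ j\ge j_0}\gamma_j\Big[4^j1\{4^j\le n\}+n\sigma_j1\{n\log(e\sigma_j)\le4^j\}\Big]-Ak(0).$$

**Proof** We need two lower bounds for tail probabilities.

First, for an integer $1\le p\le n$, split the sample into $p$ groups of size at least $n/(2p)$. Over a group of size $m$, the sum of the $\phi_1(X_i)$ is symmetric, with variance $m$ and fourth moment at most $3m^2$. By the Paley–Zygmund inequality it is at least $\sqrt{m/2}$ with probability at least $1/24$. Therefore
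$$\mathrm P(V_s^2(1)\ge p/4)\ge24^{-p}.\tag{2.7}$$

Second, let $t$ be an integer with $4\sqrt n\le t\le n$, and let $\Phi=(\phi_1,\dots,\phi_s)$. If $X_1,\dots,X_t\le1/(3s)$, then $|\sum_{i\le t}\Phi(X_i)|\ge t\sqrt{s/2}$. Independently, with probability at least $1/2$, we have $|\sum_{i>t}\Phi(X_i)|\le\sqrt{2ns}\le t\sqrt{s/8}$. Therefore
$$\mathrm P\big(V_s^2(1)\ge st^2/(8n)\big)\ge\tfrac12(3s)^{-t}.\tag{2.8}$$

Take $s=\sigma_j$. If $4^j\le n$, use (2.7) with $p=4^{j-4}$. If $n\log(e\sigma_j)\le4^j$, use (2.8) with $t=\lfloor n/100\rfloor$. For large $j$ the probability is in either case at least $\frac12e^{-4^j/50}\ge N_j^{-1/20}$.

So whenever the square bracket is nonzero, Lemma 2.3 applies with $u=u_j$ and with $y^2$ at least an absolute constant times that bracket. Choose $j_0$ large enough that $\sum_{j\ge j_0}CAN_j^{-1/12}\le\delta$. Lemma 2.4 and (2.6) complete the proof. □

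It remains to put a comb into a nonnegative window. We keep each block small in the supremum norm with Rudin–Shapiro signs, and we combine the blocks by the product of Salem and Zygmund (1947).

**Proof of Theorem 1.1(ii)** Let $u_j=N_j^2$, and let $\sigma_j$ be the largest power of two not exceeding $\min(a_j/\kappa_j,N_j^{1/20})$. There are signs $\epsilon_b$ such that $|\sum_{b=1}^\sigma\epsilon_be^{\mathrm ibx}|\le\sqrt{2\sigma}$ whenever $\sigma$ is a power of two (Rudin, 1959). For an index $j_1$ to be chosen, put
$$F_j(x)=\sqrt{\kappa_j}\sum_{b=1}^{\sigma_j}\epsilon_b\cos(\pi bu_jx),\qquad P_j=\prod_{j_1\le l\le j}(1+\mathrm iF_l).$$
Then $F_j^2\le2a_j$, and so $|P_j|\le M:=\exp\sum_la_l$.

The polynomial $P_{j-1}$ is even, of degree at most $N_j<u_j/2$. By induction its constant term is 1. Write $\operatorname{Re}P_{j-1}=\sum_{|l|\le N_j}c_{jl}e^{\mathrm i\pi lx}$, so that $c_{j0}=1$ and $\sum_lc_{jl}^2\le M^2$. For $j\ge j_1$,
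$$H_j:=\operatorname{Im}P_j-\operatorname{Im}P_{j-1}=F_j\operatorname{Re}P_{j-1}=\sqrt{\kappa_j}\sum_{b,l}\epsilon_bc_{jl}\cos(\pi(bu_j+l)x).$$
The frequencies $\lambda=bu_j+l$ that occur are distinct multiples of $u_{j_1}$, and they lie in $[2N_j,N_{j+1}/2]$. Their coefficients $\beta_\lambda$ satisfy
$$|\beta_\lambda|\le M\sqrt{\kappa_j},\qquad\sum_{\lambda\in B_j}\beta_\lambda^2\le M^2a_j,\qquad|\beta_{bu_j}|=\sqrt{\kappa_j}.\tag{2.9}$$

The orthogonal series $Q=\sum_{j\ge j_1}H_j$ converges in $L_2[-1,1]$, and its partial sums are bounded by $M$. Take an even version with $|Q|\le M$. If $\sum\sqrt{a_j}<\infty$, take the uniform limit. Fix a $C^\infty$ window $f_0$ and set
$$f=C_0f_0\,\Big(1+\frac Q{2M}\Big),$$
where $C_0$ makes the integral 1. This is a window, and $f_0/3\le f\le3f_0$. Inequality (1.4) follows from Bernstein's inequality for the derivative of $\operatorname{Im}P_j$, together with $|H_l|\le M\sqrt{2a_l}$.

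Let $t\in B_j$ with $j\ge j_1$. Zero, the negative frequencies, and the frequencies of the other blocks are all at distance at least $N_j/2$ from $t$. Since $|\hat f_0(z)|\le C(1+|z|)^{-4}$,
$$\hat f(t)=\frac{C_0}{4M}\sum_{\lambda\in B_j}\beta_\lambda\hat f_0(t-\lambda)+O(N_j^{-3}).\tag{2.10}$$
By (2.9) the sum is $O(\sqrt{\kappa_j})$. By the Cauchy–Schwarz inequality the integral of its square is $O(a_j)$. The square of the remainder has integral $O(N_j^{-2})$ over $B_j$. Since $\kappa_j\ge1/N_j$, it follows that $f\in\mathcal F(a,\kappa)$.

If $|t-bu_j|\le1/3$, then $\hat f_0(t-bu_j)\ge1/2$. The other terms of the sum in (2.10) contribute at most $CM\sqrt{\kappa_j}\,u_{j_1}^{-4}$. Choose $j_1$ so that this is at most $\sqrt{\kappa_j}/4$. Then $(u_j,\sigma_j,c\kappa_j)$, over all sufficiently large $j$, is a comb for $f$.

If $r_j\ge n\ge100$, then $n\log(e\sigma_j)\le4^j$ and $a_j/\kappa_j\le N_j^{1/20}$. The latter gives $\sigma_j\kappa_j\ge a_j/2$. Also, the blocks with $j<j_0$ contribute at most $2\sum_{j<j_0}4^j$ to $R_n$. Hence Lemma 2.5 gives
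$$\mathrm P\Big(\sup_IT_\omega\ge cR_n-C(I,\delta)\Big)\ge1-\delta,\qquad n\ge10^6,$$
with $c$ independent of $I$ and $\delta$. This proves (ii).

Finally, (1.5) says exactly that $R_n$ is bounded. If it is, (i) gives $S_n=O_P(1)$. If it is not, (ii) with $I\subset(\omega_0,\infty)$ shows that (1.1) fails. □

## 3 Application to testing

Consider the test that rejects uniformity when $T_\omega>z(\omega)$ for some $\omega$ in a given range. We ask whether the critical function $z$ can be read off the limit process, and how slowly it may grow. We start with the limit process.

**Proof of Theorem 1.2** In this proof let $a_j=\int_{B_j}g$ and $\kappa_j=\sup_{B_j}g$. The bounds (2.3) hold for these values too, and $g=\sum_j\hat k_j\le C\sum_j\psi_j$.

Suppose that $\sum4^j\kappa_j<\infty$, and fix $A>1$. Differentiation under the integral gives $|t\psi_j'(t)|\le(N_{j+1}+2)\psi_j(t)$. Hence $\psi_j(m/\omega)\le e^2\psi_j(m/\omega')$ whenever $\omega,\omega'\ge1$ and $|\omega-\omega'|\le1/N_{j+1}$. Let $\mathcal G_j$ be a grid of that mesh in $[1,A]$. For every $m_0\ge0$,
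$$\sup_{1\le\omega\le A}\sum_{m>m_0}g(m/\omega)G_m^2\le C\sum_j\max_{\omega\in\mathcal G_j}\sum_{m>m_0}\psi_j(m/\omega)G_m^2.\tag{3.1}$$
For weights $0\le w_m\le w$ we have
$$\mathrm E\exp\Big\{\frac1{4w}\sum w_mG_m^2\Big\}\le\exp\Big\{\frac1{2w}\sum w_m\Big\}.$$
By (2.3) and Jensen's inequality, the $j$th maximum in (3.1) therefore has mean at most $C_A(a_j+4^j\kappa_j)$. So the right side is almost surely finite for $m_0=0$, and it tends to zero as $m_0\to\infty$ by dominated convergence. Thus $\sum_mg(m/\omega)G_m^2$ converges uniformly on $[1,A]$. With (1.2), this shows that $Y$ is continuous.

Suppose now that $\sum4^j\kappa_j=\infty$. The series still diverges over some set $\mathcal J$ of indices of one parity on which $\kappa_j\ge16^{-j}$. For $j\in\mathcal J$ choose $u_j\in B_j$ with $g(u_j)\ge\kappa_j/2$. Since $|\hat f'|\le\pi$, the triples $(u_j,1,\kappa_j/4)$ form a comb once finitely many are removed. Lemma 2.5 gives $\sup_IT_\omega\to\infty$ in probability.

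For large $u$, the probability that $G_m^2<\log u$ throughout a run of $\lfloor u^{2/3}\rfloor$ integers is at most $\exp(-u^{1/7})$. By the Borel–Cantelli lemma, the hypothesis of Lemma 2.4 holds almost surely for all large $j\in\mathcal J$, with $z_m=G_m$ and $w_j=\log u_j\ge4^j\log2$. Hence $Y_\omega=\infty$ for some $\omega\in I$. Apply this to every $I$ with rational endpoints. □

Next we check that no window allows a smaller normalization than the one in $S_n$. This is to be expected from the lower bounds for adaptive testing of Spokoiny (1996) and Ingster (2000). We give a direct argument.

**Proposition 3.1** *There is $c>0$ such that, for every window, every $\omega_0\ge1$ and every sequence $\Omega_n\to\infty$,*
$$\mathrm P\Big(\sup_{\omega_0<\omega<\Omega_n}\frac{T_\omega}{\sqrt{\omega L(\omega)}}>c\Big)\to1.$$

**Proof** Write $Y_{4^i}=\sum_{l\ge1}\zeta_{il}$, where $\zeta_{il}$ collects the terms with $4^{l-2}<m\le4^{l-1}$. Since $1/2\le g\le1$ on $[0,1/4]$, the variance of $\zeta_{ii}$ is of exact order $4^i$. The events $E_i=\{\zeta_{ii}\ge3c\,2^i\sqrt{\log i}\}$ are independent. If $c$ is small, the Berry–Esseen theorem gives $1/i\le\mathrm P(E_i)\le1/2$ for all large $i$.

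For large $i_0$, let $\iota$ be the first $i\ge i_0$ for which $E_i$ occurs. It is finite almost surely. Given $\iota=i$, the sum $\sum_{l>i}\zeta_{il}$ keeps its law, and its variance is $O(4^i)$ by (1.2). Each $\zeta_{il}$ with $l<i$ is conditioned on an event of probability at least $1/2$, so its conditional mean modulus is $O(2^l)$. Therefore $\mathrm E\,2^{-\iota}|Y_{4^\iota}-\zeta_{\iota\iota}|\le C$, and
$$\mathrm P\big(Y_{4^i}>2c\,2^i\sqrt{\log i}\ \text{ for some }i\ge i_0\big)\ge1-C/\sqrt{\log i_0}.$$
Now use $L(4^i)\sim\log i$ and the convergence of finite dimensional distributions, and let $i_0\to\infty$. □

If $f$ has a profile satisfying (1.5), the test may thus search all $\omega\ge1$ with $z(\omega)=M\sqrt{\omega L(\omega)}$. Its asymptotic size is arbitrarily small for large $M$. For any window, a critical function of smaller order gives a size tending to one as soon as the range grows without bound.

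Now take a window from Corollary 1.1(ii), with $\varepsilon_nn\to\infty$. The variable $\max_IY_\omega$ is finite, and its upper $\alpha$ quantile gives a test of asymptotic size at most $\alpha$ on every fixed finite subset of $I$. When all of $I$ is searched, the size tends to one for this critical value and for every other fixed one. This window lies between two multiples of a $C^\infty$ window. So neither bounds on the size of $K_\omega$ nor continuity of the limit process can take the place of (K3).
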